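\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTa}{\mathrm{OPT}_{\mathrm{all}}}
\newcommand{\fL}{f^{\mathrm L}}
\newcommand{\fU}{f^{\mathrm U}}
\newcommand{\cC}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pl}{\textbf{Pair-Lin}}
\newcommand{\fl}{\textbf{Fast-Lin}}

\title{Linear Bounds for ReLU Networks\\ with Dimension-Free Tightness Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fast-Lin theorem of Weng et al.\ encloses a ReLU network between two explicit affine functions on an $\ell_p$ ball. Their gap can exceed the best possible gap by an unbounded factor, even with two hidden neurons. We give a deterministic polynomial-time algorithm, \pl, whose bounds have an approximation guarantee. For one hidden layer of $n$ neurons, any input dimension, and $p=1$ or $2\le p\le\infty$, we show that (1) among bounds that hold at all radii $\rho\ge\epsilon$ with a gap proportional to $\rho$, ours are within a factor $n^{1+o(1)}$ of the best; (2) at a single radius $\epsilon$, our gap is at most $O(\delta^{-1}n^2\log^3n)$ times the best gap at radius $(1+\delta)\epsilon$; (3) the exponent in (1) is optimal unless $\mathsf P=\mathsf{NP}$, and the exponent in (2) cannot be lowered by adding up bounds for groups of boundedly many neurons. For $1<p<2$ the ratios grow by at most the fourth root of the input dimension. The bounds extend to every depth, where they are never wider than those of Fast-Lin and (2) holds layer by layer.
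\end{abstract}

\section{Introduction}

Many robustness certificates for a network $f:\R^d\to\R$ start from affine functions satisfying
\begin{equation}\label{eq:bounds}
\fL(x)\le f(x)\le\fU(x)\qquad\text{on }B_p(x_0,\epsilon)=\{x:\|x-x_0\|_p\le\epsilon\}.
\end{equation}
The main theorem of Weng et al.\ \cite[Theorem 3.5]{weng} constructs such a pair for every ReLU network, and their algorithm \fl\ computes it in polynomial time. The quality of the pair is measured by its \emph{gap}, the maximum of $\fU-\fL$ on the ball. If $f$ is a classification margin and its minimum on the ball exceeds the gap, then $\fL$ certifies robustness.

That theorem says nothing about how the gap compares with $\OPT(\epsilon)$, the smallest gap of any pair satisfying \eqref{eq:bounds}. Note that $\OPT(\epsilon)$ is twice the uniform distance on the ball from $f$ to the affine functions. Later methods are much tighter in practice, but we know of no published polynomial-time method that is proved to come within a factor of the optimum depending only on the network's size.

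We also study bounds that serve all larger radii at once, and so need no search over the radius. These consist of an affine function $\hat f$ and a number $E$ such that
\begin{equation}\label{eq:all}
\hat f(x)-E\rho/\epsilon\le f(x)\le\hat f(x)+E\rho/\epsilon
\qquad\text{on }B_p(x_0,\rho),\text{ for every }\rho\ge\epsilon.
\end{equation}
At $\rho=\epsilon$ this is \eqref{eq:bounds} with gap $2E$. Let $\OPTa(\epsilon)\ge\OPT(\epsilon)$ be the infimum of $2E$. The following summary is for one hidden layer of $n$ neurons and $p\in\{1\}\cup[2,\infty]$.

\begin{itemize}
\item We determine the approximation exponent of \eqref{eq:all}. A single convex program achieves ratio $n\,2^{O(\sqrt{\log n})}$ for all weights, biases, centers and input dimensions (Theorem~\ref{thm:main}(i)). Ratio $n^{1-\zeta}$ is NP-hard for every $\zeta>0$ (Theorem~\ref{thm:hard}). The same threshold holds for $\OPT(\epsilon)$ itself when the kinks in the ball pass through a common point well inside it (Corollary~\ref{cor:conc}).
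\item For \eqref{eq:bounds} in general, we obtain gap $O(\delta^{-1}n^2\log^3n)\,\OPT((1+\delta)\epsilon)$, simultaneously for all $0<\delta\le1$ (Theorem~\ref{thm:main}(ii)). The construction propagates through deep networks (Corollary~\ref{cor:deep}).
\item Bounds assembled neuron by neuron have no finite ratio, and bounds assembled from groups of constant size have ratio $\Omega(n^2)$ (Section~\ref{sec:compare}).
\end{itemize}

\section{Background and related work}

\subsection{Linear bounds built from single neurons}
\fl\ and the dual method of Wong and Kolter \cite{wk} replace each unstable ReLU by two parallel lines. CROWN \cite{crown} and $\alpha$-CROWN \cite{acrown} choose the lower line adaptively. Salman et al.\ \cite{salman} describe the limits of this family, and Tjandraatmadja et al.\ \cite{tjan} tighten it by treating each neuron as a function of all its inputs.

\subsection{Bounds that couple neurons}
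The methods $k$-ReLU \cite{krelu} and PRIMA \cite{prima} relax small groups of neurons jointly. SDP-CROWN \cite{sdpcrown} and its affine-image extension \cite{affine} derive linear bounds from semidefinite programs. The tightness theorem in \cite{sdpcrown} concerns a coordinatewise ReLU on a Euclidean ball centered at the origin, whereas we allow an arbitrary first layer.

The ingredients of our program have appeared before. ReluDiff \cite{reludiff} bounds differences of matched neurons, with the matching given. The semidefinite relaxations of Bach \cite{bach} and of Fazlyab, Morari and Pappas \cite{fmp} contain constraints on pairs of neurons. Relaxations of Grothendieck type are used in \cite{rsl,wpj} to bound Lipschitz constants. Chen, Klivans and Meka \cite{ckm} group nearly equal neurons and restrict to a random line in order to learn a network. Our contribution is the proof that the best fractional pairing is close to the best bound of any kind.

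\subsection{Hardness and approximation algorithms}
Weng et al.\ \cite{weng} rule out ratio $(1-o(1))\ln n$ for the minimum $\ell_1$ distortion. Froese, Grillo and Skutella \cite{fgs} prove that it is NP-hard to decide whether a bias-free network $g$ with one hidden layer takes a positive value; see also \cite{fghs}. This has two consequences for us. Applied to the classifier $1-g$ at the origin, it excludes every finite ratio for the robustness radius. Applied to $\max(g,0)$, which is affine near the origin only if it vanishes, it excludes every finite ratio for the gap with two hidden layers. This is why our end-to-end guarantees concern the gap, and one hidden layer.

Our hardness result is a network analogue of the theorem of Feige and Reichman \cite{fr} on satisfying the most equations in a rational linear system, which assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Amplifying such gaps by combining tuples of equations is a standard idea \cite{ak,fr}.

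\section{Tightness guarantees for ReLU networks}

\paragraph{Overview of the results.}
Section~\ref{sec:hard} identifies the best ratio one can hope for. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:pair} derives the bounds and states the main theorem and its corollaries. The longer proofs are in the appendices.

\subsection{An $n^{1-\zeta}$ approximation of the gap is hard}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $p\in[1,\infty]$ and $\zeta\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm, given a network with one hidden layer of $n$ neurons, returns a number between $\OPT(\epsilon)$ and $n^{1-\zeta}\max\{\OPT(2\epsilon),\OPTa(\epsilon)\}$. This holds even for bias-free networks with $x_0=0$ and $\epsilon=1$.
\end{theorem}

The gap of any valid pair is at least $\OPT(\epsilon)$, so the theorem limits every method of computing linear bounds. It is proved in Appendix~\ref{app:hard}.

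\subsection{ReLU networks in homogeneous coordinates}\label{sec:notation}

Translate and rescale so that $x_0=0$ and $\epsilon=1$. The derivation works for any origin-symmetric convex body $B\subset\R^d$ in place of the unit $\ell_p$ ball. Write $\|\cdot\|$ for its norm and $\|\cdot\|_*$ for the dual norm. For $z=(x,t)\in\R^{d+1}$ put $\|z\|=\max(\|x\|,|t|)$, with unit ball $X=B\times[-1,1]$. The last coordinate of $u\in\R^{d+1}$ is denoted by $u_t$.

The ReLU is $\sigma(y)=y_+=(y+|y|)/2$. A network with one hidden layer can therefore be written as
\[
f(x)=f_{\rm aff}(x)+g(x,1),\qquad g(z)=\sum_{i=1}^na_i|v_i\cdot z|,\qquad v_i=(w_i,b_i),
\]
with $f_{\rm aff}$ affine. After merging neurons, we may assume that every $w_i$ is nonzero and that no two $v_i$ are proportional. Throughout, $L=\lceil\log_2(n+2)\rceil$, the letter $K$ denotes an absolute constant, and $\lesssim$ hides an absolute constant.

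\subsection{Pair-Lin: linear bounds via fractional pairing of neurons}\label{sec:pair}

\subsubsection{Derivation of the bounds}

Two neurons with opposite output signs nearly cancel if their weight vectors are close up to sign:
\begin{equation}\label{eq:pair}
\bigl|\,|u\cdot z|-|u'\cdot z|\,\bigr|\le|(u-su')\cdot z|,\qquad s=\pm1.
\end{equation}
We split the neurons into pieces and pair the pieces. A piece may also be paired with an artificial neuron that is always active and hence affine. Put $\cC_i=\R_{\ge0}v_i$ for $i\in[n]$, and let the cone of artificial neurons be
\[
\cC_0=\R_{\ge0}(0,1)\quad\text{(all-radii mode)},\qquad
\cC_0=\{(w,b):b\ge\|w\|_*\}\quad\text{(one-radius mode)}.
\]

\begin{definition}[Plans]
A \emph{plan} for $a\in\R^n$ assigns vectors $u_e\in\cC_i$ and $u'_e\in\cC_j$ to each triple $e=(i,j,s)$, with $i\ne j$ in $\{0,\dots,n\}$ and $s=\pm1$, in such a way that
\[
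N_i:=\sum_{e=(i,\cdot,\cdot)}u_e-\sum_{e=(\cdot,i,\cdot)}u'_e
\]
equals $a_iv_i$ for every $i\in[n]$. Its \emph{cost} is $\nu=\max_{z\in X}\sum_e|\Delta_e\cdot z|$, where $\Delta_e=u_e-su'_e$. Let $U$ be the infimum of the costs of all plans for $a$.
\end{definition}

Plans exist, since each neuron can be paired with $0\in\cC_0$. Let $z=(x,1)$, where $x\in\R^d$ in the all-radii mode and $x\in B$ in the one-radius mode. Then $u\cdot z\ge0$ on $\cC_0$, so $\sum_e(|u_e\cdot z|-|u'_e\cdot z|)=g(z)+N_0\cdot z$. By \eqref{eq:pair},
\begin{equation}\label{eq:sound}
|f(x)-\hat f(x)|\le\nu\max(1,\|x\|),\qquad\text{where }\hat f(x)=f_{\rm aff}(x)-N_0\cdot(x,1).
\end{equation}
Any $E\ge\nu$ thus gives the explicit bounds $\fL=\hat f-E$ and $\fU=\hat f+E$. The cost $\nu$ is an operator norm, and \pl\ minimizes a convex upper estimate of it over all plans (Appendix~\ref{app:alg}). Set
\[
\gamma_p=1\ \text{ for }p=1\text{ or }p\ge2,\qquad
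\gamma_p=d^{\min(1-1/p,\;1/p-1/2)}\le d^{1/4}\ \text{ for }1<p<2.
\]

\begin{theorem}[Explicit bounds with a tightness guarantee]\label{thm:main}
Fix $p\in[1,\infty]$, rational or infinite. The input is a network $f$ with one hidden layer of $n$ neurons, a center $x_0$, a radius $\epsilon$ and a tolerance $\tau\in(0,1)$, all rational. In deterministic time polynomial in the input length and $\log(1/\tau)$, \pl\ computes an affine function $\hat f$ and a number $E$ as follows.
\begin{enumerate}
\item[(i)] In the all-radii mode, \eqref{eq:all} holds and
\[
2E\le\gamma_p\,n\,2^{K\sqrt L}\;\OPTa(\epsilon)+\tau.
\]
\item[(ii)] In the one-radius mode, $\hat f\pm E$ satisfy \eqref{eq:bounds}, their gap is at most that of \fl\ plus $\tau$, and for every $\delta\in(0,1]$,
\[
2E\le K\gamma_p\,\delta^{-1}n^2L^3\;\OPT((1+\delta)\epsilon)+\tau.
\]
\end{enumerate}
\end{theorem}

The core of the theorem is the following converse of \eqref{eq:sound}, proved in Appendix~\ref{app:main}.

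\begin{proposition}\label{prop:core}
For every origin-symmetric convex body $B$, in every dimension:
\begin{enumerate}
\item[(i)] in the all-radii mode, $U\le n\,2^{K\sqrt L}\,\OPTa(1)$;
\item[(ii)] in the one-radius mode, $U\le K\delta^{-1}n^2L^3\,\OPT(1+\delta)$ for all $\delta\in(0,1]$.
\end{enumerate}
\end{proposition}

\subsubsection{Kinks through a common point}

Call a neuron \emph{unstable} if its pre-activation takes both signs on $B_p(x_0,\epsilon)$. In the next case, which includes bias-free networks at the origin, the optimal exponent is attained against $\OPT(\epsilon)$ itself.

\begin{corollary}\label{cor:conc}
Suppose that the pre-activations of all unstable neurons vanish at a given rational point $c$ with $\|c-x_0\|_p\le(1-\delta)\epsilon$, where $\delta>0$. Then bounds \eqref{eq:bounds} with gap at most $\gamma_p\delta^{-1}n\,2^{K\sqrt L}\,\OPT(\epsilon)+\tau$ can be computed in polynomial time.
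\end{corollary}

\subsubsection{Networks with more layers}

Consider an $m$-layer network with hidden widths $n_k$ and pre-activation vectors $z^{(k)}$. For an unstable neuron with pre-activation bounds $l<0<u$, the inequality behind \fl\ says that $\sigma(y)=\frac u{u-l}y+e$ with $0\le e\le\frac{-ul}{u-l}$. Substituting this in the layers before $k$ expresses $z^{(k)}$ as an affine function of $x$ and the errors $e$. Let $Z_k$ be the image under this function of the input ball times the box of errors. It is centrally symmetric and contains every reachable $z^{(k)}$.

\begin{corollary}\label{cor:deep}
For any output of an $m$-layer ReLU network, a polynomial-time backward pass computes vectors $\lambda^{(m-1)},\dots,\lambda^{(1)}$, the first being the output weights, and bounds \eqref{eq:bounds}. Up to an additive $\tau$, their gap is at most that of \fl, and at most
\[
K\gamma_p\,\delta^{-1}\sum_{k=1}^{m-1}n_k^2\log^3(n_k+2)\,\OPT_{k,\delta}\qquad\text{for all }\delta\in(0,1].
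\]
Here $\OPT_{k,\delta}$ is the optimal gap of $z\mapsto\lambda^{(k)}\cdot\sigma(z)$ on the dilate of $Z_k$ by $1+\delta$ about its center.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsubsection{Certified lower bounds on the adversarial distortion}

Let $f$ be a classification margin, let $A$ be the gradient of $\hat f$, and let $1/p+1/q=1$. The number $\hat f(x_0)-\epsilon\|A\|_q-E$ lies between $\min f-2E$ and $\min f$, where the minimum is over $B_p(x_0,\epsilon)$. In the all-radii mode, put $\rho_0=\hat f(x_0)/(\|A\|_q+E/\epsilon)$. If $\rho_0>\epsilon$, then \eqref{eq:all} shows that the minimum adversarial distortion is at least $\rho_0$.

\subsubsection{Discussion}

In the cost $\nu$, the maximum over $z$ stands outside the sum over pairs. This choice is what makes our analysis independent of the dimension. By the minimax theorem, there is one distribution on inputs under which every plan is expensive. Cauchy combinations of points from that distribution span a subspace of very small dimension in which the neurons still fail to cancel. In that subspace we show directly that $f$ is far from affine. The randomness occurs only in the proof.

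\section{Worst-case comparisons}\label{sec:compare}

Call a pair of bounds \emph{$k$-local} if it arises as follows. Write $a$ as a sum of vectors with at most $k$ nonzero entries each, take any valid affine bounds on the ball for each of the corresponding subnetworks, and add them to $f_{\rm aff}$. The groups may overlap. With one hidden layer, the bounds of \fl, CROWN and $\alpha$-CROWN are $1$-local.

\begin{proposition}\label{prop:local}
Let $p\in[1,\infty]$, $x_0=0$ and $\epsilon=1$.
\begin{enumerate}
\item[(a)] For each $\theta\in(0,1)$ there is a network with two neurons on which every $1$-local pair has gap at least $1-\theta$, while a single plan gives gap $2\theta$ on all of $\R^d$.
\item[(b)] For infinitely many $n$ there is a network with two inputs and $n$ neurons such that $\OPT(2)\lesssim n^{-2}$, every $k$-local pair has gap $\gtrsim1/(k^2\log^3(k+2))$, and every plan has cost at least $1/20$.
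\end{enumerate}
\end{proposition}

In particular, the analysis in Theorem~\ref{thm:main}(ii) is tight in $n$ up to logarithms.

\begin{proof}
(a) Take $f(x)=\sigma(x+\theta)-\sigma(x-\theta)$. An affine upper bound for either ReLU on $[-1,1]$ lies above its chord. Each neuron therefore contributes at least $(1-\theta)/2$ to the gap at $0$. Pairing $v_1/2$ with $v_2/2$ gives $\Delta=(0,\theta)$, so $|f-\hat f|\le\theta$ everywhere.

(b) Let $N$ be a multiple of $4$, and put $Q(y)=\frac1N\sum_{j=-4N}^{4N-1}|y-(j+\frac12)/N|$. For $|y|\le4$ this is the midpoint rule for $\int_{-4}^4|y-b|\,db=y^2+16$. The rule is exact on all cells but one, so its error is at most $1/(4N^2)$. Define
\[
g(x,1)=2Q(x_1)+2Q(x_2)-Q(x_1+x_2)-Q(x_1-x_2).
\]
Then $n=32N$, and the quadratic terms cancel, so $\OPT(2)\le3/N^2$.

The function $F(w,b)=(|w_1|-2|w_2|-4|b|)_+$ is even and positively homogeneous. It vanishes on $\cC_0$ for balls of radius at least $\frac12$. For such a ball, any plan for any vector $a'$ satisfies
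\[
\sum_ia'_iF(v_i)=\sum_e\bigl(F(u_e)-F(u'_e)\bigr)\le\sum_e\bigl(|\Delta_{e,1}|+2|\Delta_{e,2}|+4|\Delta_{e,t}|\bigr)\le10\nu.
\]
For $a'=a$, only the neurons of $2Q(x_1)$ contribute and the left side is $\frac12$. This proves the claim about plans.

If $a'$ has at most $k$ nonzero entries, apply Proposition~\ref{prop:core}(ii) to its subnetwork, with $B=B_p(0,\frac12)$ and $\delta=1$. The left side is then $\lesssim k^2\log^3(k+2)$ times the gap of any bounds for that subnetwork on the unit ball. A nonnegative affine function on that ball is at most twice its value at $0$. Summing over the groups gives $\frac12\lesssim k^2\log^3(k+2)\,(\fU-\fL)(0)$.
\end{proof}

\section{Conclusions}

Explicit linear bounds for ReLU networks can carry a tightness guarantee as well as a validity guarantee. For one hidden layer and $p\in\{1\}\cup[2,\infty]$, the best polynomial-time ratio for all-radii bounds is $n^{1\pm o(1)}$, assuming $\mathsf P\ne\mathsf{NP}$. For a single radius and general biases we have not determined the exponent. It lies between $1$ and $2$, and our upper bound compares with a slightly larger ball. We also leave open whether $\gamma_p$ can be removed for $1<p<2$. \pl\ solves a convex program with $O(n^2)$ pairs and is slower than \fl; we have not evaluated it experimentally.

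\begin{thebibliography}{99}\small
\bibitem{an} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem{ak} E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. \emph{Theoret. Comput. Sci.}, 1995.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{ckm} S. Chen, A. Klivans and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.
\bibitem{sdpcrown} H.-M. Chiu, H. Chen, H. Zhang and R. Y. Zhang. SDP-CROWN: Efficient bound propagation for neural network verification with tightness of semidefinite programming. \emph{ICML}, 2025.
\bibitem{affine} H.-M. Chiu, H. Li, H. Zhang and R. Y. Zhang. Affine-image propagation for tight and scalable neural network verification. arXiv:2611.26978.
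\bibitem{fmp} M. Fazlyab, M. Morari and G. Pappas. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. \emph{IEEE Trans. Automat. Control}, 2022.
\bibitem{fr} U. Feige and D. Reichman. On the hardness of approximating Max-Satisfy. \emph{Inform. Process. Lett.}, 2006.
\bibitem{fghs} V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.
\bibitem{fgs} V. Froese, M. Grillo and M. Skutella. Complexity of deciding injectivity and surjectivity of ReLU neural networks. arXiv:2405.19805.
\bibitem{gonzalez} T. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 1985.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
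\bibitem{indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 2006.
\bibitem{ln} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 2005.
\bibitem{mat} J. Matou\v sek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. \emph{Comment. Math. Univ. Carolin.}, 1990.
\bibitem{prima} M. N. M\"uller et al. PRIMA: General and precise neural network certification via scalable convex hull approximations. \emph{POPL}, 2022.
\bibitem{nesterov} Yu. Nesterov. Global quadratic optimization via conic relaxation. CORE discussion paper, 1998.
\bibitem{ongie} G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.
\bibitem{reludiff} B. Paulsen, J. Wang and C. Wang. ReluDiff: Differential verification of deep neural networks. \emph{ICSE}, 2020.
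\bibitem{rsl} A. Raghunathan, J. Steinhardt and P. Liang. Certified defenses against adversarial examples. \emph{ICLR}, 2018.
\bibitem{salman} H. Salman et al. A convex relaxation barrier to tight robustness verification of neural networks. \emph{NeurIPS}, 2019.
\bibitem{krelu} G. Singh, R. Ganvir, M. P\"uschel and M. Vechev. Beyond the single neuron convex barrier for neural network certification. \emph{NeurIPS}, 2019.
\bibitem{tjan} C. Tjandraatmadja et al. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. \emph{NeurIPS}, 2020.
\bibitem{wpj} Z. Wang, G. Prakriya and S. Jha. A quantitative geometric approach to neural-network smoothness. arXiv:2203.01212.
\bibitem{weng} T.-W. Weng, H. Zhang, H. Chen, Z. Song, C.-J. Hsieh, D. Boning, I. Dhillon and L. Daniel. Towards fast computation of certified robustness for ReLU networks. \emph{ICML}, 2018.
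\bibitem{wk} E. Wong and J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.
\bibitem{acrown} K. Xu et al. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. \emph{ICLR}, 2021.
\bibitem{crown} H. Zhang et al. Efficient neural network robustness certification with general activation functions. \emph{NeurIPS}, 2018.
\bibitem{zuck} D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 2007.
\end{thebibliography}

\appendix

\section{Hardness}\label{app:hard}

We use Zuckerman's theorem \cite{zuck}: for every $\zeta'>0$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex graph within a factor $N^{1-\zeta'}$.

Given a graph on $[N]$, fix an integer $k>3/\zeta$ and put $M=5N$. The network has inputs $(x,t)\in\R^{N+1}$. Number the $k$-tuples of vertices by $i=1,\dots,N^k$. For tuple $i$, list without repetition the linear forms $Nx_v-t$ for $v$ in the tuple, and $Nx_u$ for $u$ adjacent to a vertex of the tuple. Call them $e_{i,0},e_{i,1},\dots$; there are at most $2N$. Define
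\[
\ell_i=\sum_rM^{ir}e_{i,r},\qquad
f=\sum_i\bigl[\sigma(\ell_i+\tfrac t4)+\sigma(\ell_i-\tfrac t4)-2\sigma(\ell_i)\bigr]=\sum_i\bigl(\tfrac{|t|}4-|\ell_i|\bigr)_+.
\]
This bias-free network has $n=3N^k$ neurons and polynomial bit length. It is even, nonnegative and positively homogeneous.

\begin{claim}[Completeness]
$\OPT(1)\ge\alpha^k/8$.
\end{claim}
\begin{proof}
Let $S$ be a maximum independent set and let $z=\frac12(\mathbf 1_S/N,1)$, so that $\|z\|_p\le1$. Every tuple in $S^k$ has $\ell_i(z)=0$, and hence $f(z)\ge\alpha^k/8$. Second differences annihilate affine functions, so $2f(z)=f(z)+f(-z)-2f(0)\le2\,\OPT(1)$.
\end{proof}

\begin{claim}[Soundness]
$f(x,t)\le\frac{|t|}4(\alpha^k+16N^3)$ for all $(x,t)$.
\end{claim}
\begin{proof}
Since $f(x,0)=0$, we may take $t=1$. We count the indices with $|\ell_i|<\frac14$. The set
\[
S=\{v:Nx_v>\tfrac12,\text{ and }Nx_u<\tfrac12\text{ for all neighbors }u\text{ of }v\}
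\]
is independent. If $|e_{i,r}|<\frac12$ for all $r$, then tuple $i$ lies in $S^k$. This accounts for at most $\alpha^k$ indices.

For any other counted index, the largest term $T=M^{ir}|e_{i,r}|$ is at least $\frac12$. The remaining terms of $\ell_i$ sum to at least $T/2$ in absolute value, so one of them, with index $r'\ne r$, has absolute value at least $T/(4N)$. Thus
\[
1\le M^{i(r-r')}\,|e_{i,r}/e_{i,r'}|\le4N<M.
\]
Given the two forms and the integer $r-r'$, at most one $i$ satisfies this. There are at most $(2N)^2\cdot4N$ such choices.
\end{proof}

By soundness, $\OPT(2)$ and $\OPTa(1)$ are at most $(\alpha^k+16N^3)/2\le9N^3\alpha^k$. A number as in Theorem~\ref{thm:hard} would therefore determine $\alpha$ within a factor $(72N^3n^{1-\zeta})^{1/k}=O(N^{1-\zeta+3/k})$. Since $3/k<\zeta$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:core}}\label{app:main}

\subsection{Duality and Cauchy directions}

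For a probability measure $\pi$ on $X$, define the seminorm $\|u\|_\pi=\int|u\cdot z|\,d\pi(z)$, and let $\dist_\pi$ be the associated distance. Let $V=\bigcup_{i\in[n]}\R v_i$. The first lemma is a form of Kantorovich duality.

\begin{lemma}\label{lem:dual}
In either mode, there are $\pi$ and $F:V\to\R$ with $\sum_ia_iF(v_i)=U$ such that, for all $v,v'\in V$ and $\lambda\in\R$,
\begin{equation}\label{eq:dual}
F(\lambda v)=|\lambda|F(v),\qquad|F(v)-F(v')|\le\|v-v'\|_\pi,\qquad|F(v)|\le\dist_\pi(v,\cC_0).
\end{equation}
\end{lemma}
\begin{proof}
The quantity $\sum_e\|\Delta_e\|_\pi$ is convex and continuous in the plan. It is affine and weakly continuous in $\pi$, which ranges over a compact convex set. Let $U_\pi(a')$ be its infimum over the plans for $a'$. By Sion's minimax theorem, $U=U_\pi(a)$ for some $\pi$.

The function $U_\pi$ is finite and sublinear on $\R^n$. By Hahn--Banach there are numbers $F_i$ with $\sum_ia'_iF_i\le U_\pi(a')$ for all $a'$, and with equality at $a$. Put $F(\lambda v_i)=|\lambda|F_i$. Plans with a single nonzero pair give
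\[
\alpha F_i-\beta F_j\le\|\alpha v_i-s\beta v_j\|_\pi,\qquad\pm\alpha F_i\le\|\alpha v_i-su\|_\pi
\]
for $i\ne j$, $\alpha,\beta\ge0$, $s=\pm1$ and $u\in\cC_0$. These imply \eqref{eq:dual}. For $v,v'$ on the same line, use $u=0$.
\end{proof}

A standard Cauchy variable $C$ satisfies $\Pr[|C|>y]\le1/y$, and $1/C$ is also standard Cauchy. The next two lemmas are standard in the theory of stable projections \cite{indyk}.

\begin{lemma}\label{lem:weak}
Let $Y_1,\dots,Y_M\ge0$ be possibly dependent, with $\Pr[Y_l>y]\le1/y$ for all $y>0$. Let $c_l\ge0$. With probability at least $11/12$,
\[
\max_lY_l\le24M\qquad\text{and}\qquad\sum_lc_lY_l\le24\bigl(1+\ln(24M)\bigr)\sum_lc_l.
\]
\end{lemma}
\begin{proof}
The first inequality fails with probability at most $1/24$. Since $\mathbb E\min(Y_l,24M)\le1+\ln(24M)$, Markov's inequality shows that the truncated sum exceeds the second bound with probability at most $1/24$.
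\end{proof}

\begin{lemma}\label{lem:cauchy}
Given $\pi$ and a list of $P$ vectors, there is a random $\xi\in\R^{d+1}$ such that $u\cdot\xi$ is distributed as $\|u\|_\pi C$ for every $u$ in the list. Moreover, $\|\xi\|$ is at most a convex combination of the absolute values of $P+1$ standard Cauchy variables.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem in $\R^P$, there are $z_1,\dots,z_{P+1}\in X$ and convex weights $\pi_l$ with $\|u\|_\pi=\sum_l\pi_l|u\cdot z_l|$ for every listed $u$. Take $\xi=\sum_l\pi_lC_lz_l$ with independent standard Cauchy variables $C_l$.
\end{proof}

In every application below, $M$ and $P$ are bounded by a fixed polynomial in $n$. Their logarithms are therefore $\lesssim L$.

\subsection{Two lemmas in low dimension}

Let $k\ge3$ be odd. Let $\beta$ be the centered cubic B-spline, with Fourier transform $(\sin(r/2)/(r/2))^4\ge0$. It vanishes outside $(-2,2)$, its integer translates sum to $1$, and $\beta(0)=2/3$, $\beta''(0)=-2$. It satisfies
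\begin{equation}\label{eq:refine}
\beta(y/2)=\sum_{j=-2}^2c_j\,\beta(y-j),\qquad(c_{-2},\dots,c_2)=\tfrac18(1,4,6,4,1).
\end{equation}
On $\R^k$ put $T(y)=\prod_{c=1}^k\beta(y_c)$ and $T_{\mu,h}(y)=T((y-\mu)/h)$. Define the \emph{price} of this bump as $\mathrm{pr}(\mu,h)=(1+\|\mu\|_\infty+h)/h$.

The first lemma bounds the mass that a bump can detect. It uses the Radon representation of functions by ReLU networks, as in \cite{ongie}.

\begin{lemma}\label{lem:bump}
Let $H(s,\omega)=\sum_jm_j|s+\omega\cdot y_j|+H_0(\omega)$, a finite sum with $m_j\in\R$ and $y_j\in\R^k$. Suppose that $|H(s,\omega)|\le A(1+|s|)$ for all $s\in\R$ and $\|\omega\|_2=1$. Then
\[
\Bigl|\sum_jm_jT_{\mu,h}(y_j)\Bigr|\le8k^2A\,\mathrm{pr}(\mu,h).
\]
\end{lemma}
\begin{proof}
Since $k-1$ is even, Fourier inversion in polar coordinates gives
\[
T(y)=\int_{S^{k-1}}\psi_\omega(\omega\cdot y)\,d\omega,\qquad
\psi_\omega(s)=\frac1{2(2\pi)^k}\int_\R r^{k-1}\widehat T(r\omega)e^{irs}\,dr.
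\]
The function $\psi_\omega$ is a constant multiple of the $(k-1)$st distributional derivative of the marginal of $T$ in direction $\omega$. It is therefore supported in $[-2\sqrt k,2\sqrt k]$. Also $\widehat T\ge0$, and
\[
\frac1{(2\pi)^k}\int_{\R^k}\|\chi\|_2^2\,\widehat T(\chi)\,d\chi=-k\beta''(0)\beta(0)^{k-1}\le2k.
\]
Thus $\psi_\omega\in C^2$ for almost every $\omega$, and $\int\|\psi_\omega''\|_\infty\,d\omega\le2k$.

Fix such an $\omega$ and let $\psi(s)=\psi_\omega((s-\omega\cdot\mu)/h)$. Because $\psi$ has compact support, $\psi(u)=\frac12\int|u-s|\psi''(s)\,ds$ and $\int\psi''=0$. Hence
\[
\sum_jm_j\psi(\omega\cdot y_j)=\frac12\int H(-s,\omega)\psi''(s)\,ds.
\]
On the support of $\psi$ we have $1+|s|\le2\sqrt k(1+\|\mu\|_\infty+h)$. Moreover, $\int|\psi''|\le4\sqrt k\,\|\psi_\omega''\|_\infty/h$. Integrating over $\omega$ proves the lemma.
\end{proof}

The second lemma is an interpolation result of Whitney type, built on the farthest-first ordering \cite{gonzalez}. Its bound does not depend on how close the points are to each other.

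\begin{lemma}\label{lem:interp}
Let $Y\subset\R^k$ be finite with $0\in Y$. Let $\Phi:Y\to\R$ be $1$-Lipschitz for $\|\cdot\|_\infty$, with $\Phi(0)=0$. Then $\Phi$ agrees on $Y$ with a finite sum $\sum c_{\mu,h}T_{\mu,h}$ for which
\[
\sum|c_{\mu,h}|\,\mathrm{pr}(\mu,h)\le440\cdot17^k\sum_{y\in Y\setminus\{0\}}(1+\|y\|_\infty).
\]
\end{lemma}
\begin{proof}
All distances are in $\ell_\infty$. Order $Y$ by starting at $0$ and always taking next a point farthest from those already taken. Let $r(y)$ be the distance from $y$ to its predecessors, with $r(0)=\infty$. These numbers are nonincreasing, and $r(y)\le\|y\|_\infty$ for $y\ne0$. Every point of $Y$ is within $h$ of $Y_h=\{y:r(y)>h\}$.

For $h\in2^{\Z}$, let $P_h(\mu)$ be a point of $Y_h$ nearest to $\mu$, and put
\[
S_h=\sum_{\mu\in h\Z^k}\Phi(P_h(\mu))\,T_{\mu,h}.
\]
For large $h$ we have $Y_h=\{0\}$ and $S_h=0$. For small $h$ we have $S_h=\Phi$ on $Y$, since the bumps sum to $1$. So $\Phi$ is a finite telescoping sum of differences $S_h-S_{2h}$.

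In \eqref{eq:refine}, the coefficients with even index sum to $1$, and so do those with odd index. Therefore $S_h-S_{2h}=\sum_{\mu\in h\Z^k}c_{\mu,h}T_{\mu,h}$, where $c_{\mu,h}$ is a convex combination of the numbers
\[
\Phi(P_h(\mu))-\Phi(P_{2h}(\mu')),\qquad\mu'\in2h\Z^k,\quad\|\mu'-\mu\|_\infty\le2h.
\]
Discard the bumps that vanish on $Y$. For the others, $\mu$ is within $2h$ of $Y$. Then $P_h(\mu)$ is within $3h$ of $\mu$, while $P_{2h}(\mu')$ is within $6h$ of $\mu'$ and so within $8h$ of $\mu$. It follows that $|c_{\mu,h}|\le11h$.

If $c_{\mu,h}\ne0$, then for some $\mu'$ these are two distinct points of $Y_h$. Charge $(\mu,h)$ to the later one, $y\ne0$. It satisfies $h<r(y)\le11h$ and $\|\mu-y\|_\infty\le8h$. A given $y$ is thus charged for at most $4$ values of $h$, and for at most $17^k$ centers $\mu$ at each value. Since $h<\|y\|_\infty$, each charge has $|c_{\mu,h}|\,\mathrm{pr}(\mu,h)\le11(1+10\|y\|_\infty)$. Summing the charges gives the bound.
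\end{proof}

\subsection{The all-radii mode}

Take $\pi$ and $F$ from Lemma~\ref{lem:dual}. Let $E_*$ be any value of $E$ for which \eqref{eq:all} can be satisfied.

\paragraph{Step 1: homogenization.}
Some $u$ satisfies $|g(z)-u\cdot z|\le E_*\|z\|$ whenever $t=1$. By homogeneity and continuity the same holds whenever $t\ge0$. As $g$ is even, comparing $(x,0)$ with $(-x,0)$ gives $|u\cdot(x,0)|\le E_*\|x\|$. Put $v_0=(0,1)$ and $a_0=-u_t$. Using evenness again,
\[
G(z):=\sum_{j=0}^na_j|v_j\cdot z|\qquad\text{satisfies}\qquad|G(z)|\le2E_*\|z\|\quad\text{for all }z.
\]
Extend $F$ by zero to $\R v_0$. By \eqref{eq:dual}, it remains $1$-Lipschitz for $\|\cdot\|_\pi$.

\paragraph{Step 2: normalizing the neurons.}
Let $J=\{j\in\{0,\dots,n\}:\|v_j\|_\pi>0\}$. Outside $J$ we have $F(v_j)=0$. Apply Lemma~\ref{lem:cauchy} to $v_0,\dots,v_n$ to obtain $\xi_0$, and put $\lambda_j=v_j\cdot\xi_0$. Almost surely, $\lambda_j\ne0$ exactly when $j\in J$. For these $j$ let $\bar v_j=v_j/\lambda_j$. Each $\|\bar v_j\|_\pi$ is distributed as $1/|C|$. By two uses of Lemma~\ref{lem:weak}, we can fix $\xi_0$ so that
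\[
\|\xi_0\|\lesssim L,\qquad\sum_{j\in J}\|\bar v_j\|_\pi\lesssim nL.
\]

\paragraph{Step 3: projection.}
We trade dimension against distortion, as in \cite{mat}. Let $k$ be the least odd integer with $k\ge\sqrt L$, and let $R=(4(n+2)^2)^{1/k}$. Apply Lemma~\ref{lem:cauchy} to the vectors $\bar v_j$ and their pairwise differences, at most $(n+2)^2$ vectors in all. Take independent copies $\xi_1,\dots,\xi_k$, and put $\Pi u=(u\cdot\xi_c)_{c=1}^k$ and $y_j=\Pi\bar v_j$.

For each listed $u$, the probability that $\|\Pi u\|_\infty<\|u\|_\pi/R$ is at most $R^{-k}$. By a union bound and two more uses of Lemma~\ref{lem:weak}, we can fix $\xi_1,\dots,\xi_k$ so that
\[
\|u\|_\pi\le R\|\Pi u\|_\infty\ \text{ for all listed }u,\qquad
\sum_{c=1}^k\|\xi_c\|\lesssim kL,\qquad\sum_{j\in J}\|y_j\|_\infty\lesssim knL^2.
\]
By the first property, setting $\Phi(y_j)=F(\bar v_j)$ and $\Phi(0)=0$ gives a well-defined $R$-Lipschitz function on $\{0\}\cup\{y_j:j\in J\}$.

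\paragraph{Step 4: conclusion.}
With $m_j=a_j|\lambda_j|$ we have $U=\sum_{j\in J}m_j\Phi(y_j)$. Also
\[
G\Bigl(s\xi_0+\sum_{c=1}^k\omega_c\xi_c\Bigr)=\sum_{j\in J}m_j|s+\omega\cdot y_j|+H_0(\omega),
\]
where $H_0$ collects the terms outside $J$. By Step 1, Lemma~\ref{lem:bump} applies with $A\lesssim kLE_*$. Expand $\Phi/R$ by Lemma~\ref{lem:interp} and apply Lemma~\ref{lem:bump} to each bump. This gives
\[
U\lesssim k^2A\cdot17^kR\sum_{j\in J}(1+\|y_j\|_\infty)\lesssim k^4L^3\,17^kR\,nE_*\le n\,2^{K\sqrt L}E_*.
\]
Taking the infimum over $E_*$ proves part (i). \qed

\subsection{The one-radius mode}

Now $f$ may be tested only on $(1+\delta)B$, so the directions used in Lemma~\ref{lem:bump} are not all available. We test along randomly shifted segments instead, and distribute $F$ among them by a partition of unity in the spirit of \cite{ln}.

Take $\pi$ and $F$ from Lemma~\ref{lem:dual}. Replace $\pi$ by its average with the point mass at $(0,1)$, and replace $F$ by $F/2$. Then \eqref{eq:dual} still holds, $\sum_ia_iF(v_i)=U/2$, and $|u_t|\le2\|u\|_\pi$ for all $u$. Define
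\[
\theta^-(v)=\dist_\pi(v,\cC_0),\qquad\theta^+(v)=\dist_\pi(-v,\cC_0),\qquad\theta=\min(\theta^-,\theta^+).
\]
The function $\theta$ is even, positively homogeneous and $1$-Lipschitz, and $|F|\le\theta\le\|\cdot\|_\pi$ on $V$. For $u,u'\in\cC_0$ we have
\[
\|u\|_\pi\le2u_t\le2(u+u')_t\le4\bigl(\|v-u\|_\pi+\|v+u'\|_\pi\bigr).
\]
The triangle inequality therefore gives
\begin{equation}\label{eq:five}
\|v\|_\pi\le5\bigl(\theta^-(v)+\theta^+(v)\bigr).
\end{equation}
Below, $i$ ranges over the indices with $\theta(v_i)>0$. If there are none, then $U=0$.

\paragraph{Step 1: one segment for each neuron.}
The function $\theta^-$ is sublinear. By Hahn--Banach, some $z$ satisfies $-u\cdot z\le\theta^-(u)$ for all $u$, with equality at $v_i$. In particular $|u\cdot z|\le\|u\|_\pi$ for all $u$, and $u\cdot z\ge0$ on $\cC_0$. The second fact means that $z=t(x_i^-,1)$ with $x_i^-\in B$ and $t>0$. The first gives $t\le1$. Define $x_i^+\in B$ in the same way from $-v_i$. Whenever $\|v-v_i\|_\pi\le\theta(v_i)/9$, we obtain
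\begin{equation}\label{eq:cross}
v\cdot(x_i^-,1)\le-\tfrac89\theta^-(v_i),\qquad v\cdot(x_i^+,1)\ge\tfrac89\theta^+(v_i).
\end{equation}
Put
\[
\lambda_i(v)=v\cdot(x_i^+-x_i^-,0),\qquad\varphi_i(v)=\bigl(\theta(v)-10\dist_\pi(v,\R v_i)\bigr)_+.
\]
If $\varphi_i(v)>0$, then some $\mu$ satisfies $10\|v-\mu v_i\|_\pi<\theta(v)\le|\mu|\theta(v_i)+\|v-\mu v_i\|_\pi$. So $\mu\ne0$, and \eqref{eq:cross} applies to $v/\mu$. Together with \eqref{eq:five} for $v_i$, this shows that $\lambda_i(v)\ne0$ and that $\bar v=v/\lambda_i(v)$ satisfies
\begin{equation}\label{eq:support}
\|\bar v\|_\pi\le6,\qquad0<-\bar v\cdot(x_i^-,1)<1.
\end{equation}

\paragraph{Step 2: a partition of unity.}
Let $\Psi=(\sum_i\varphi_i^L)^{1/L}$ and $r_i=\varphi_i/\Psi$, with $r_i=0$ where $\Psi=0$. Since $\varphi_i=\theta$ on $\R v_i$, we have $\Psi\ge\theta\ge|F|$ on $V$. Hence $\sum_ir_i^L=1$ wherever $F\ne0$. H\"older's inequality gives $\sum_ir_i^{L-1}\le n^{1/L}\le2$. Each $\varphi_i$ is $11$-Lipschitz, so $\Psi$ is $22$-Lipschitz, and
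\begin{equation}\label{eq:r}
|F(v)|\,|r_i(v)-r_i(v')|\le33\,\|v-v'\|_\pi\qquad(v,v'\in V).
\end{equation}
Write $q_{ij}=r_i(v_j)^{L-1}$, so that $\sum_{i,j}q_{ij}\le2n$.

\paragraph{Step 3: a random shift.}
Let $J_i=\{j\in[n]:\lambda_i(v_j)\ne0\}$, and let $\bar v_{ij}=v_j/\lambda_i(v_j)$ for $j\in J_i$. Apply Lemma~\ref{lem:cauchy} once, to the list of all $v_j$ and all differences $\bar v_{ij}-\bar v_{il}$. This gives a single random vector $\xi$. Let $\eta=\delta/(K_1L)$, where $K_1\ge192$ is a sufficiently large absolute constant. For $j,l\in J_i$, write $u=\bar v_{ij}-\bar v_{il}$ and define
\[
s_{ij}=-\bar v_{ij}\cdot\bigl((x_i^-,1)+\eta\xi\bigr),\qquad
D_{ijl}=\|u\|_\pi+|u\cdot\xi|,\qquad
Y_{ijl}=\frac{\eta D_{ijl}}{|s_{ij}-s_{il}|}.
\]
If $\|u\|_\pi=0$, then $D_{ijl}=0$ and we set $Y_{ijl}=0$. Otherwise $s_{ij}\ne s_{il}$ almost surely, and $Y_{ijl}$ is distributed as $(1+|C|)/|c+C|$ for some real $c$.

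We claim that $\Pr[Y_{ijl}>y]\le11/y$. It suffices to consider $y\ge4$. The event then forces $|c+C|<2(1+|c|)/y$, and hence $1+|C|\ge(1+|c|)/2$. On this interval of length $4(1+|c|)/y$, the Cauchy density is at most $2.6/(1+|c|)^2$. The claim follows.

Three uses of Lemma~\ref{lem:weak} now give an event $\mathcal G$ of probability at least $3/4$ on which all $Y_{ijl}$ are finite and
\begin{equation}\label{eq:good}
\eta\|\xi\|\le\delta/4,\qquad|u\cdot\xi|\lesssim n^3\|u\|_\pi\ \text{ for all listed }u,\qquad\sum_{i,j,l}q_{ij}Y_{ijl}\lesssim n^2L.
\end{equation}

\paragraph{Step 4: splitting $F$.}
The shift may push some kinks off their segment. We discard those kinks and compensate on average. Put
\[
\psi_\xi(v)=(2\|v\|_\pi-|v\cdot\xi|)_+,\qquad\bar\psi(v)=\mathbb E[\mathbf 1_{\mathcal G}\psi_\xi(v)].
\]
Since $\Pr[|C|\le1]=\frac12$, we have $\bar\psi(v)\ge\|v\|_\pi/4$ on $V$. Let $\kappa_\xi=\psi_\xi/\bar\psi\in[0,8]$, with $\kappa_\xi(v)=0$ if $\|v\|_\pi=0$. The functions $F_{i,\xi}=F\kappa_\xi r_i^L$ are even and positively homogeneous, and
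\begin{equation}\label{eq:split}
F=\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_iF_{i,\xi}\Bigr]\qquad\text{on }V.
\end{equation}

Take $v=\bar v_{ij}$ and $v'=\bar v_{il}$. Then $|\psi_\xi(v)-\psi_\xi(v')|\le2D_{ijl}$. The second bound in \eqref{eq:good} truncates the Cauchy tail, so $|\bar\psi(v)-\bar\psi(v')|\lesssim L\|v-v'\|_\pi$. Since $|F|\le4\bar\psi$, it follows that
\[
|F(v)|\,|\kappa_\xi(v)-\kappa_\xi(v')|\lesssim LD_{ijl}.
\]
Using primes for values at $v'$, we have
\[
F\kappa r^L-F'\kappa'r'^L=(F-F')\kappa'r'^L+F(\kappa-\kappa')r'^L+F\kappa(r^L-r'^L).
\]
Combine this with \eqref{eq:dual}, \eqref{eq:r} and $|r^L-r'^L|\le L\max(r,r')^{L-1}|r-r'|$ to get
\begin{equation}\label{eq:lip}
|F_{i,\xi}(\bar v_{ij})-F_{i,\xi}(\bar v_{il})|\lesssim L\,(q_{ij}+q_{il})\,D_{ijl}.
\end{equation}

\paragraph{Step 5: testing on a segment.}
Fix an outcome in $\mathcal G$ and an index $i$. For $s$ in $S=[-\delta/8,1+\delta/8]$ let
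\[
z(s)=\bigl(x_i^-+s(x_i^+-x_i^-),1\bigr)+\eta\xi.
\]
Its last coordinate is a constant $t\in[1-\delta/4,1+\delta/4]$. Its first $d$ coordinates have norm at most $1+\delta/2\le(1+\delta)t$. By homogeneity, $g(z(s))$ is within $\OPT(1+\delta)$ of an affine function of $s$ on $S$. On the other hand,
\[
g(z(s))=\sum_{j\in J_i}a_j|\lambda_i(v_j)|\,|s-s_{ij}|+\text{constant}.
\]

Suppose that $F_{i,\xi}(v_j)\ne0$. Then $j\in J_i$, the vector $\bar v_{ij}$ satisfies \eqref{eq:support}, and $|\bar v_{ij}\cdot\xi|\le12$. Consequently
\begin{equation}\label{eq:inside}
s_{ij}\in[-\delta/16,1+\delta/16],\qquad|F_{i,\xi}(\bar v_{ij})|\le48.
\end{equation}
Let $\Phi$ vanish outside the interior of $S$ and linearly interpolate the values $F_{i,\xi}(\bar v_{ij})$ at the points $s_{ij}$ in that interior. If two of these points coincide, then $D_{ijl}=0$, so their values agree by \eqref{eq:lip}. By \eqref{eq:inside}, $\Phi(s_{ij})=F_{i,\xi}(\bar v_{ij})$ for every $j\in J_i$.

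The distribution $\Phi''$ is a finite signed measure on $S$ that annihilates affine functions. Its total variation is at most $2\Sigma_i$, where $\Sigma_i$ is the sum of the absolute slopes of the pieces of $\Phi$. Therefore
\[
\sum_ja_jF_{i,\xi}(v_j)=\sum_{j\in J_i}a_j|\lambda_i(v_j)|\Phi(s_{ij})=\frac12\int g(z(s))\,\Phi''(ds)\le\Sigma_i\,\OPT(1+\delta).
\]
By \eqref{eq:inside}, the two outermost slopes are $\lesssim1/\delta$ in absolute value. By \eqref{eq:lip}, the absolute slope between consecutive points $s_{ij}$ and $s_{il}$ is $\lesssim(L/\eta)(q_{ij}+q_{il})Y_{ijl}$. So \eqref{eq:good} gives
\[
\sum_i\Sigma_i\lesssim\frac n\delta+\frac L\eta\,n^2L\lesssim\frac{n^2L^3}\delta.
\]
Averaging by means of \eqref{eq:split} proves part (ii). \qed

\section{The algorithm and the proof of Theorem~\ref{thm:main}}\label{app:alg}

\paragraph{Estimating the cost.}
For a matrix $A$ let $\|A\|_{p\to1}=\max_{\|x\|_p\le1}\|Ax\|_1$. For $p\ge2$ we use the standard relaxation \cite{nesterov,an}
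\[
S_p(A)=\min\Bigl\{\tfrac12\bigl(\|\alpha\|_1+\|\beta\|_{p/(p-2)}\bigr):
\begin{pmatrix}\operatorname{diag}\alpha&-A\\-A^\top&\operatorname{diag}\beta\end{pmatrix}\succeq0\Bigr\},
\]
where $p/(p-2)$ means $\infty$ for $p=2$ and $1$ for $p=\infty$. By conic duality, $S_p(A)$ is the maximum of $\sum A_{ec}\langle y_e,x_c\rangle$ over vectors with $\|y_e\|_2\le1$ and $\|(\|x_c\|_2)_c\|_p\le1$.

Grothendieck's inequality states that $\sum A'_{ec}\langle y_e,x_c\rangle\le K_G\|A'\|_{\infty\to1}$ for every real matrix $A'$ and all vectors of length at most $1$, where $K_G<2$. Apply it to $A'_{ec}=A_{ec}\|x_c\|_2$ and the normalized vectors. This gives $\|A\|_{p\to1}\le S_p(A)\le2\|A\|_{p\to1}$.

For $p=1$, let $S_1(A)=\|A\|_{1\to1}$, the largest $\ell_1$ norm of a column. For $1<p\le4/3$ let $S_p=d^{1-1/p}S_1$, and for $4/3<p<2$ let $S_p=S_2$. In every case $S_p$ is convex, is unchanged by sign changes of rows, and satisfies
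\[
\|A\|_{p\to1}\le S_p(A)\le2\gamma_p\|A\|_{p\to1}.
\]

We allow $B=M_1B_p(0,1)+M_2[-1,1]^r$, which also covers the centered sets $Z_k$ in coordinates on their affine hulls. Let $(\Delta^x,\Delta^t)$ be the matrix with rows $\Delta_e$, and put
\[
\hat\nu=S_p(\Delta^xM_1)+S_\infty(\Delta^xM_2)+\|\Delta^t\|_1.
\]
The three corresponding operator norms are each at most $\nu$, and their sum is at least $\nu$. Hence $\nu\le\hat\nu\le5\gamma_p\nu$.

\paragraph{The algorithm \pl.}
\begin{enumerate}
\item Bring $f$ to the form of Section~\ref{sec:notation}.
\item Find a plan and a rational $E$ with $\hat\nu\le E\le\inf\hat\nu+\tau/2$, the infimum being over all plans.
\item Return $E$ and the function $\hat f$ of \eqref{eq:sound}. In the one-radius mode, return instead the parallel bounds of \fl, rounded outward, if they are narrower.
\end{enumerate}
Validity follows from \eqref{eq:sound}. Since $2E\le10\gamma_pU+\tau$, the two ratios follow from Proposition~\ref{prop:core}.

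\paragraph{Running time.}
Step 2 is a convex program of polynomial size. We check that it may be restricted to a ball of radius $2^{\rm poly}$, where poly is a polynomial in the input length.

Scaling rows of $\Delta$ by factors in $[0,1]$ cannot increase $\hat\nu$. If $v_i$ occurs both in pairs $(i,0,\cdot)$ and in pairs $(0,i,\cdot)$, we can therefore scale down both families, keeping $N_i$ fixed, until one of them vanishes. Pairing every neuron with $0$ has $\hat\nu\le2^{\rm poly}$, so we may also assume that every $\Delta_e$ has norm at most $2^{\rm poly}$. For $i,j\ge1$, the rational vectors $v_i$ and $v_j$ are linearly independent, so Cramer's rule bounds $u_e$ and $u'_e$. The equations $N_i=a_iv_i$ then bound the remaining multiples of $v_i$. Finally, the bound on $\Delta_e$ bounds their partners in $\cC_0$.

The ellipsoid method \cite{gls} now finds a nearly feasible, nearly optimal point, in time polynomial in the input length and the number of bits of accuracy. To make it feasible, set negative coefficients of the $v_i$ to zero, raise the last coordinates of the artificial neurons, pair the residuals $a_iv_i-N_i$ with $0$, and increase $\alpha$ and $\beta$. These repairs change the objective by at most $2^{\rm poly}$ times the accuracy, so polynomially many bits suffice. This proves Theorem~\ref{thm:main}. \qed

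\section{Proofs of Corollaries~\ref{cor:conc} and~\ref{cor:deep}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
Let $g_c(y)=\sum a_i|w_i\cdot y|$, summed over the neurons whose pre-activation vanishes at $c$. All other neurons are stable, so $f(x)-g_c(x-c)$ is a known affine function on the ball. For $\|y\|_p\le\delta\epsilon$,
\[
2|g_c(y)|=|f(c+y)+f(c-y)-2f(c)|\le2\,\OPT(\epsilon).
\]
By homogeneity, $|g_c(y)|\le\OPT(\epsilon)\|y\|_p/(\delta\epsilon)$ for all $y$. The all-radii optimum of $g_c$, with center $0$ and radius $2\epsilon$, is therefore at most $4\,\OPT(\epsilon)/\delta$. Apply Theorem~\ref{thm:main}(i) to $g_c$, and use $B_p(x_0,\epsilon)\subset B_p(c,2\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Let $W^{(k)}$ be the weight matrix of layer $k$. For $k=m-1,\dots,1$, run the one-radius mode on $z\mapsto\lambda^{(k)}\cdot\sigma(z)$ over $Z_k$. This gives $A_k$, $c_k$ and $E_k$ with
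\[
|\lambda^{(k)}\cdot\sigma(z)-A_k\cdot z-c_k|\le E_k\qquad\text{on }Z_k.
\]
Substitute the affine expression for $z^{(k)}$ in terms of the previous layer, and set $\lambda^{(k-1)}=(W^{(k)})^\top A_k$. At the end we have an affine function of $x$ within $\sum_kE_k$ of the output. Proposition~\ref{prop:core}(ii) and Appendix~\ref{app:alg} give the stated bound on each $E_k$.

The norm of $A_k$ exceeds $\max(1,\|\lambda^{(k)}\|_1)$ by at most a factor $2^{\rm poly}$ that depends only on $Z_k$. We may round each $A_k$ and $c_k$ to polynomially many bits, adding the rounding error to $E_k$ and charging it to $\tau$. The whole pass then takes polynomial time. Finally, return the narrower of this pair of bounds and that of \fl.
\end{proof}

\end{document}
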